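# Sharp Generalization Bounds from Local Explainability

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nagarajan, Plumb and Talwalkar bounded the test error of an arbitrary model by its training error, the fidelity of its local explanations, and a complexity term that decays no faster than $m^{-1/2}$. Under the same assumptions, we prove a bound whose complexity term is $\tilde O(\kappa/m)$, where $\kappa$ is a sample-dependent count of the points that local explanations can memorize. For every choice of neighborhoods and every atomless input distribution, we show that this term is optimal up to logarithms, in the worst case over labels and local classes. We also remove the $\ln m$ from the original bound at an arbitrarily small cost in its coefficients, and determine that trade-off exactly up to constants.

## 1 Introduction

A local explanation describes a black-box model $f$ near a point by a simple function, such as a linear one. If accurate local explanations exist over wide neighborhoods, one expects $f$ to generalize, however large the class from which it was learned.

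Li et al. (2021) made this precise using *mirrored neighborhood fidelity* ($\mathsf{MNF}$). Their main theorem concerns a sample $S$ of size $m$ with labels in $[-B,B]$. With high probability, every model $f$ and explainer $g$ satisfy, up to a confidence term,

$$
\mathsf{MSE}\le 4\,\widehat{\mathsf{MSE}}+4\,\widehat{\mathsf{MNF}}+2\,\mathsf{MNF}+O\big(B\rho_S\hat{\mathcal R}^*_S\ln m\big). \tag{1}
$$

Hats on $\mathsf{MSE}$ and $\mathsf{MNF}$ denote training averages. The quantity $\hat{\mathcal R}^*_S$ is a Rademacher complexity of the local class, and $\rho_S$ measures how disjoint the neighborhoods are. With $K$ equally populated disjoint neighborhoods and a local class of dimension $k$, the last term has order $B^2\sqrt{kK/m}\,\ln m$.

We ask what the correct complexity term is. Our main result, Theorem 1, gives for each $\lambda\ge1$

$$
\underbrace{\sqrt{\mathsf{MSE}}}_{\text{test error}}\le
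\underbrace{\sqrt{\widehat{\mathsf{MSE}}}}_{\text{train error}}
+\underbrace{\sqrt{\lambda\,\widehat{\mathsf{MNF}}}+\sqrt{\lambda\,\mathsf{MNF}}}_{\text{interpretability terms}}
+\underbrace{\tilde O\big(B\sqrt{\kappa_S(k,\lambda)/m}\big)}_{\text{complexity term}} .
$$

Two quantities here are new.

- *The disjointedness number $\kappa_S$* is at most $kK$ in the example above. After squaring, our complexity term is $\tilde O(B^2kK/m)$, a quadratic improvement on (1).
- *The trimming level $\lambda$* lets us keep only a $1/\lambda$ fraction of each neighborhood, chosen after seeing the sample. Taking $\lambda=1$ leaves the neighborhoods unchanged.

Our contributions are as follows.

1. We prove the fast-rate bound above with no added assumptions (Theorem 1(a)).
2. We show that the $\ln m$ in (1) can be replaced by $\sqrt{\ln(e/\eta)}$ if the training terms are multiplied by $1+\eta$ (Theorem 1(b)).
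3. We prove converses to both. The first holds for every system of neighborhoods (Theorem 2). The second shows that $\sqrt{\ln(e/\eta)}$ is the right order (Theorem 3).
4. We obtain the same fast rate for the generalization of explanations (Theorem 4). We also show that the poor behavior of (1) in high dimension cannot be repaired (Section 6).

## 2 Related Work

**Interpretability and learning theory.** The closest work is Li et al. (2021), and we know of no later improvement of (1). We take from it the setting, the use of the explainer as a randomized surrogate for $f$, and the decomposition of a weighted sample into unweighted layers. Its proof already yields $\sqrt{\ln m}$ in place of $\ln m$ if a square root is kept in the harmonic-sum step, so we do not claim that refinement. Dasgupta et al. (2022) and Bhattacharjee & von Luxburg (2024) study a different problem, that of checking faithfulness from samples. Akretche et al. (2024) bound the risk of randomized mixtures of experts when gating probabilities at all inputs are within a fixed ratio. We impose no such condition.

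**Fast rates.** For a single function class, optimistic rates for smooth losses are due to Srebro et al. (2010). Our Lemma B.3 is a variant of their estimate, with logarithms that depend only on the ratio of sample size to complexity. Its covering step uses the disambiguation argument of Alon et al. (2021); see Aiyer et al. (2026) for a related use of partial concepts. We localize through offset Rademacher averages (Liang et al., 2015), for which Kanade et al. (2022) prove exponential tail bounds.

**Channel coding.** Neighborhoods form a channel, and $\kappa_S(k,1)/m$ is the success probability of list decoding with the sample as codebook. The proof of Theorem 2 borrows the idea of rounding a fractional code at random. Barman & Fawzi (2018) use this idea for the linear program behind the converse of Polyanskiy et al. (2010).

## 3 Mirrored Neighborhood Fidelity

Let $D$ be a distribution on $\mathcal X\times[-B,B]$, where $\mathcal X$ is a standard Borel space, and let $S=((x_i,y_i))_{i\le m}\sim D^m$. Each $x$ has a neighborhood distribution $N_x$, fixed before $S$ is drawn. It has a jointly measurable density $p_x(z)$ with respect to a $\sigma$-finite measure $dz$.

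A *model* is any measurable $f:\mathcal X\to[-B,B]$. The local class $\mathcal G_{\rm local}$ consists of functions with the same range. An *explainer* $g$ measurably assigns a function $g_z\in\mathcal G_{\rm local}$ to each source point $z$. As usual, we assume that the suprema and infima we integrate are measurable. Write

$$
\mathsf{MSE}=\mathbb E_D(f(x)-y)^2,\qquad
\mathsf{MNF}(x)=\mathbb E_{z\sim N_x}(f(x)-g_z(x))^2,\qquad
\mathsf{MNF}=\mathbb E_D\,\mathsf{MNF}(x).
$$

Replacing $\mathbb E_D$ by the average over $S$ gives $\widehat{\mathsf{MSE}}$ and $\widehat{\mathsf{MNF}}$. With independent uniform signs $\sigma_i$, set

$$
\Gamma_S=\max_{\emptyset\ne T\subseteq[m]}\frac1{\sqrt{|T|}}\,\mathbb E_\sigma\sup_{h\in\mathcal G_{\rm local}}\sum_{i\in T}\sigma_ih(x_i),
\qquad
\rho_S=\int\Big(\frac1m\sum_ip_{x_i}(z)^2\Big)^{1/2}dz .
$$

The complexity in the precise form of (1) is $\hat{\mathcal R}^*_S=\Gamma_S/\sqrt m$. We call

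$$k_S=\max\{1,\lceil\Gamma_S^2/B^2\rceil\}\le m$$

the *local dimension*. For clipped affine functions on $\mathbb R^d$, the standard pseudo-dimension bound gives $k_S=O(d)$. Throughout, $C$ is an absolute constant that may change from line to line.

## 4 Generalization of Model Performance via MNF

**Key technical challenge.** One might hope simply to square the complexity term in (1). Section 6 shows that the resulting statement is false. A fast rate needs a finer measure of overlap than $\rho_S$.

Let $\mathcal Q_\lambda(x)$ be the set of probability densities $q\le\lambda p_x$. It contains $N_x$ conditioned on any event of probability at least $1/\lambda$. A *trimming* of $S$ is a tuple $q=(q_1,\dots,q_m)$ with $q_i\in\mathcal Q_\lambda(x_i)$. Let $\operatorname{top}_k(w)$ be the sum of the $k$ largest entries of $w$.

**Definition 4.1.** For an integer $1\le k\le m$ and $\lambda\ge1$, the **disjointedness number** is

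$$
\kappa_S(k,\lambda)=\inf_{\text{trimmings }q}\int\operatorname{top}_k\big(q_1(z),\dots,q_m(z)\big)\,dz .
$$

**Understanding the disjointedness number.** Suppose each local explanation can memorize $k$ points. At source $z$, it does best by choosing the $k$ points that give $z$ the most weight. The integral is the total weight memorized in this way. We always have

$$k\le\kappa_S(k,\lambda)\le\min\{m,\rho_S\sqrt{km}\}$$

(Fact A.1). In particular, $B^2\kappa_S(k_S,\lambda)/m\le\sqrt2\,B\rho_S\hat{\mathcal R}^*_S$ whenever $\Gamma_S\ge B$. Our complexity term is

$$
\mathcal C_S(\lambda)=\frac\kappa m\ln^4\frac{em}\kappa,\qquad\text{where }\kappa=\kappa_S(k_S,\lambda).
$$

**Uniform convergence for explainers.** The best trimming depends on the whole sample, so it does not define a loss on test points. We therefore bracket all trimmings between two fixed losses:

$$
\ell^-_g(x,y)=\inf_{q\in\mathcal Q_\lambda(x)}\mathbb E_{z\sim q}(g_z(x)-y)^2,\qquad
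\ell^+_g(x,y)=\sup_{q\in\mathcal Q_\lambda(x)}\mathbb E_{z\sim q}(g_z(x)-y)^2 .
$$

Write $P$ for expectation under $D$ and $P_m$ for the sample average.

**Lemma 4.1.** *Fix $\lambda\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all explainers $g$ satisfy*

$$
P\ell_g^-\le(1+\eta)P_m\ell_g^+
+C\min\Big\{\frac{B^2\mathcal C_S(\lambda)}\eta,\ B\rho_S\hat{\mathcal R}^*_S\sqrt{\ln\frac e\eta}\Big\}
+\frac{CB^2\ln(e/\delta)}{\eta m}.
$$

**Main result.** The lemma and the following theorem are proved in Appendix B.

**Theorem 1.** *Fix $\lambda\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all models $f$ and explainers $g$.*

*(a)*
$$
\sqrt{\mathsf{MSE}}\le\sqrt{\widehat{\mathsf{MSE}}}+\sqrt{\lambda\,\widehat{\mathsf{MNF}}}+\sqrt{\lambda\,\mathsf{MNF}}+CB\sqrt{\mathcal C_S(\lambda)+\frac{\ln(e/\delta)}m}.
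$$

*(b)*
$$
\mathsf{MSE}\le(1+\eta)\big(4\,\widehat{\mathsf{MSE}}+4\,\widehat{\mathsf{MNF}}\big)+2\,\mathsf{MNF}
+CB\rho_S\hat{\mathcal R}^*_S\sqrt{\ln\frac e\eta}+\frac{CB^2\ln(e/\delta)}{\eta m}.
$$

For constant $\eta$, part (b) has no $\ln m$. The choice $\eta=\min\{1,\sqrt{\ln(e/\delta)/m}\}$ recovers (1) with its exact coefficients $4,4,2$ and with $\sqrt{\ln(em)}$ in place of $\ln m$, because each training term is at most $4B^2$.

**Optimality.** The next result does not construct special neighborhoods. It applies to whichever ones are in use. Let $\bar\kappa_n(k,\lambda)$ be the expected disjointedness number of a sample of size $n$.

**Theorem 2.** *Fix any neighborhoods, any atomless distribution of $x$, and $\lambda\ge1$, $\zeta\in(0,1]$. In each case below, there are a conditional label distribution and a sample-dependent pair $(f,g)$ such that, almost surely, $\widehat{\mathsf{MSE}}=0$ and $\mathsf{MSE}$ equals a constant, and*

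$$
\lambda\,\mathbb E_S\big[\mathsf{MNF}+\widehat{\mathsf{MNF}}\big]\le(1+\zeta)\,\mathsf{MSE}.
$$

*(a) Let $1\le k\le m$ and $\mathcal G_{\rm local}=\{B\mathbf 1_E:|E|\le k\}$. Then $k_S\le k$ and $\mathsf{MNF}=0$ almost surely, and*

$$
\mathsf{MSE}\ge\frac1e\Big(\frac\zeta\lambda\Big)^{1/k}\frac{B^2\,\bar\kappa_m(k,\lambda)}m .
$$

*(b) Let $\mathcal G_{\rm local}$ be any class containing the constants $0$ and $B$, and let $n$ satisfy $\bar\kappa_n(1,\lambda)\ge2\lambda m/\zeta$. Then $\mathsf{MSE}\ge B^2\bar\kappa_n(1,\lambda)/n$.*

To compare this with Theorem 1, consider bounds of the form

$$
\mathsf{MSE}\le A\,\widehat{\mathsf{MNF}}+A'\big(\widehat{\mathsf{MSE}}+\mathsf{MNF}\big)+\text{remainder}
$$

that are valid for all labels and all classes of local dimension at most $k$.

- If $A>\lambda$, squaring Theorem 1(a) gives such a bound. Apart from the confidence term, the remainder is $\tilde O(B^2\kappa_S(k,\lambda)/m)$.
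- If $A<\lambda$, choose $\zeta$ so that $r=A(1+\zeta)/\lambda<1$. By Theorem 2(a) and Markov's inequality, with probability at least $1-\sqrt r$ the remainder needed is at least $(1-\sqrt r)\,\mathsf{MSE}=\Omega(B^2\bar\kappa_m(k,\lambda)/m)$. This holds however large $A'$ is.

The implied constants depend only on $A$ and $\lambda$. The upper and lower bounds thus involve the same complexity measure and meet at the coefficient $A=\lambda$.

Theorem 1(b) is also sharp.

**Theorem 3.** *Let $J\ge16$ be an integer and let $m$ be a positive multiple of $2^J(2^{J+1}-2)$. There is an instance with $B=1$ in which, with probability at least $3/4$, some pair $(f,g)$ satisfies, for all $0\le\eta\le2^{-J}$,*

$$
\mathsf{MSE}\ge(1+\eta)\big(4\,\widehat{\mathsf{MSE}}+4\,\widehat{\mathsf{MNF}}\big)+2\,\mathsf{MNF}
+\frac{\sqrt J}{100}\Big(\rho_S\hat{\mathcal R}^*_S+\frac1{\sqrt m}\Big).
$$

For $\eta=2^{-J}$ we have $1/(\eta m)\le m^{-1/2}$, so the factor $\sqrt{\ln(e/\eta)}$ cannot be improved. Taking $\eta=0$ and the smallest allowed $m$ shows that the exact coefficients of (1) require $\sqrt{\ln m}$. Theorems 2 and 3 are proved in Appendix C.

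**Takeaway.** Narrow neighborhoods make fidelity easier to achieve. Their statistical cost is, up to logarithms, the fraction $\kappa_S/m$ of the sample that they allow explanations to memorize.

**Caveats.** Theorems 1(a) and 2(a) differ by a factor $\ln^4(em/\kappa)$, which we have not optimized. Theorem 2(a) uses a worst-case local class, so particular classes may admit better bounds. Like (1), our bounds contain the test $\mathsf{MNF}$.

## 5 Generalization of Local Explainability

When all explanations are fitted to one sample, their training fidelity may be misleading. Li et al. (2021) bound this gap by the complexity term of (1). Our argument improves that result as well.

**Theorem 4.** *Fix a model $f$ independently of $S$. With probability at least $1-\delta$, all explainers $g$ satisfy*

$$
\sqrt{\mathsf{MNF}}\le\sqrt{\widehat{\mathsf{MNF}}}+CB\sqrt{\mathcal C_S(1)+\frac{\ln(e/\delta)}m}.
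$$

**Takeaway.** Explanations that fit $f$ exactly on the sample have test $\mathsf{MNF}$ at most $\tilde O(B^2\kappa_S(k_S,1)/m)$.

## 6 Examples

The calculations for this section are in Appendix A.

**Partitions.** Suppose $N_x$ depends only on the cell of a partition containing $x$, and different cells have disjoint neighborhoods. If cell $j$ holds $m_j$ sample points, then

$$
\rho_S=\sum_j\sqrt{m_j/m},\qquad\kappa_S(k,\lambda)=\sum_j\min\{k,m_j\}.
$$

Now take $m$ cells of mass $m^{-3/2}$ each and one cell with the remaining mass. Then $\mathbb E\rho_S\le2$, while $\bar\kappa_m(1,\lambda)\ge\sqrt m/2$. Theorem 2(a) forces a remainder of order $B^2/\sqrt m$. Hence no bound with fixed coefficients has remainder $\tilde O((\rho_S\hat{\mathcal R}_S^*)^2+B^2/m)$.

**Gaussian neighborhoods.** Fix $d$. Let $x$ be uniform on $[0,1]^d$, let $N_x=\mathcal N(x,s^2I)$, and use clipped affine explanations. Then $\kappa_S(k_S,1)=O(s^{-d})$ for $s\le1$, whereas $\mathbb E\rho_S=\Omega(s^{-d/2})$ when $ms^d\ge1$.

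If $f$ has bounded Hessian on $\mathbb R^d$, its clipped tangent planes make both fidelity terms $O(s^4)$. After optimizing $s$, the terms other than training error have order $m^{-4/(d+8)}$ in (1). In Theorem 1(a) they have order $m^{-4/(d+4)}$. Both rates ignore logarithms.

**High dimension.** Let $x\sim\mathcal N(0,I_d)$ and $N_x=\mathcal N(x,s^2I_d)$. Fix $s$, $\lambda$ and $c<1$, and let $d\to\infty$ with $m\le(1+s^{-2})^{cd/2}$. Theorem 2(b) gives a model with zero training error and test error $(1-o(1))B^2$. It has *constant* local explanations whose two fidelity terms sum to at most $2B^2/\lambda$ in expectation.

Since $\lambda$ is arbitrary, every bound of this form needs exponentially many samples. The dependence on dimension that Li et al. list as a caveat is therefore unavoidable.

## 7 Conclusion and Future Work

The disjointedness number determines, up to logarithms, the worst-case cost of inferring accuracy from local fidelity. It remains open to find the best logarithmic factor in Theorem 1(a), and to allow the neighborhoods themselves to be learned from the training sample.

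## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
- W. Akretche, F. LeBlanc, M. Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.
- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- S. Barman, O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Trans. Inf. Theory*, 2018.
- R. Bhattacharjee, U. von Luxburg. Auditing local explanations is hard. *NeurIPS*, 2024.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- S. Dasgupta, N. Frost, M. Moshkovitz. Framework for evaluating faithfulness of local explanations. *ICML*, 2022.
- V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
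- J. Li, V. Nagarajan, G. Plumb, A. Talwalkar. A learning theoretic perspective on local explainability. *ICLR*, 2021. arXiv:2011.01205.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## A More on the Disjointedness Number

**Fact A.1.** $k\le\kappa_S(k,\lambda)\le\min\{m,\rho_S\sqrt{km}\}$.

*Proof.* For $w\in\mathbb R_+^m$ we have $\frac km\|w\|_1\le\operatorname{top}_k(w)\le\min\{\|w\|_1,\sqrt k\|w\|_2\}$. Integrate these inequalities, using $q_i=p_{x_i}$ for the upper bounds. ∎

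**Partitions.** On the support of the neighborhood of cell $j$, at most $m_j$ densities are nonzero. There $\operatorname{top}_k(q(z))\ge\min\{1,k/m_j\}\|q(z)\|_1$, with equality for untrimmed densities. This gives the formula for $\kappa_S$. The formula for $\rho_S$ is immediate.

In the unbalanced example, let $n$ be the number of points in small cells. Then $\rho_S\le1+n/\sqrt m$ and $\mathbb En=\sqrt m$. The expected number of occupied small cells is at least $m(1-e^{-1/\sqrt m})\ge\sqrt m/2$.

**Gaussian neighborhoods.** We have

$$
\kappa_S(k,1)\le k\int\sup_{x\in[0,1]^d}p_x(z)\,dz=k\Big(1+\frac1{s\sqrt{2\pi}}\Big)^d .
$$

Take $\lfloor1/s\rfloor^d$ disjoint cubes of side $s$ in $[0,1]^d$, holding $m_j$ points each. If $x,z$ lie in the same cube, then $p_x(z)\ge c_ds^{-d}$ for a constant $c_d>0$. Thus $\rho_S\ge c_d\sum_j\sqrt{m_j/m}$, which has expectation $\Omega(s^{-d/2})$ when $ms^d\ge1$.

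**High dimension.** Fix $c'\in(c,1)$ and put $n=\lfloor(1+s^{-2})^{c'd/2}\rfloor$. The Gaussian random coding theorem (Cover & Thomas, 2006, Ch. 9) says that $n$ independent $\mathcal N(0,I_d)$ points admit disjoint decoding regions $E_i$ with $\mathbb E\frac1n\sum_iN_{x_i}(E_i^c)\to0$. Every trimming satisfies

$$
\int\max_iq_i\ \ge\ \sum_i\int_{E_i}q_i\ \ge\ n-\lambda\sum_iN_{x_i}(E_i^c).
$$

Hence $\bar\kappa_n(1,\lambda)/n\to1$. Since $m/n\to0$, Theorem 2(b) applies with $\zeta=1$.

## B Proofs of the Upper Bounds

We use three published results.

- **Contraction** (see the contraction lemma in Li et al., 2021). If each $\phi_i$ is $c$-Lipschitz, then for bounded $V\subset\mathbb R^n$,
$$\mathbb E\sup_{v\in V}\sum_i\sigma_i\phi_i(v_i)\le c\,\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i.$$
- **Convex distance** (Talagrand, 1995). For nonempty $A\subseteq\{\pm1\}^m$, let
$$d_A(\sigma)=\sup_{u\ge0,\,\|u\|_2\le1}\ \min_{\sigma'\in A}\sum_{i:\sigma_i\ne\sigma_i'}u_i.$$
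Then $\Pr(A)\,\mathbb Ee^{d_A^2/4}\le1$.
- **Self-bounding functions** (Boucheron et al., 2013, Theorem 6.12). Let $Y\ge0$ be a function of independent variables, and let $Y_i$ not depend on the $i$th variable. If $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$, then $\ln\mathbb Ee^{tY}\le(e^t-1)\mathbb EY$ for every real $t$.

Put $b=4B^2$ and $\theta=\eta/6$. For $v,w\in\mathbb R_+^m$, define

$$
\Phi(v)=\mathbb E_\sigma\sup_{h\in\mathcal G_{\rm local}}\sum_i(\sigma_i-\theta)v_i(h(x_i)-y_i)^2,
\qquad\Psi(w)=\max_{0\le v\le w}\Phi(v),
$$

and let

$$
F(S)=\inf_{\text{trimmings }q}\int\Psi(q(z))\,dz .
$$

The function $\Phi$ is positively homogeneous and subadditive. So is $\Psi$, because any $0\le v\le w+w'$ splits into nonnegative parts bounded by $w$ and $w'$. Moreover, $\Psi$ is monotone and $0\le\Psi(w)\le b\|w\|_1$. Writing $w$ as a sum of its layers gives

$$
\Psi(w)\le\int_0^\infty\Psi(\mathbf 1_{\{i:w_i>t\}})\,dt. \tag{2}
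$$

We first reduce Lemma 4.1 to a bound on $F(S)$. We then bound a single layer and integrate.

### B.1 Sample-dependent trimming

**Lemma B.1.** *With probability at least $1-\delta$, all $g$ satisfy*

$$
P\ell_g^-\le(1+\eta)P_m\ell_g^++\frac{12F(S)}m+\frac{144\,b\ln(2e/\delta)}{\eta m}.
$$

*Proof.* **Step 1: $F/b$ is self-bounding.** Define $F_i$ like $F$, but with $q_i$ replaced by zero. It does not depend on $(x_i,y_i)$, and the properties of $\Psi$ give $0\le F-F_i\le b$.

For $m\ge2$, let $q^{(i)}$ be feasible for $F_i$. Since each $\mathcal Q_\lambda(x_j)$ is convex, $\frac1{m-1}\sum_iq^{(i)}$ is a trimming of $S$. Subadditivity gives $(m-1)F\le\sum_iF_i$, which is also true for $m=1$. Thus $F/b$ is self-bounding.

Put $s=\theta/(4b)$. Taking $t=\theta/8$ and $t=-1$ in the self-bounding inequality gives

$$
\ln\mathbb Ee^{sF/2}\le s\,\mathbb EF,\qquad\ln\mathbb Ee^{-F/b}\le-\frac{\mathbb EF}{2b}. \tag{3}
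$$

**Step 2: a fixed sample and trimming.** Let

$$u_i(g)=\int q_i(z)(g_z(x_i)-y_i)^2dz\in[0,b],\qquad Z_t(\sigma)=\sup_g\sum_i(\sigma_i-t)u_i(g).$$

Moving the supremum inside the integral shows that $\mathbb E_\sigma Z_\theta\le\int\Psi(q(z))\,dz$.

Suppose $A=\{Z_\theta\le a\}$ is nonempty. Every $u=u(g)$ has $\|u\|_2^2\le b\|u\|_1$. Comparing $\sigma$ with its nearest point of $A$ for the weights $u$ gives

$$
\sum_i(\sigma_i-2\theta)u_i\le a+2d_A(\sigma)\sqrt{b\|u\|_1}-\theta\|u\|_1\le a+\frac{b\,d_A(\sigma)^2}\theta .
$$

Let $\psi=\ln\mathbb E_\sigma e^{sZ_{2\theta}}$. The convex distance inequality now yields $\Pr(Z_\theta\le a)\le e^{sa-\psi}$, which is trivially true for empty $A$ as well. Thus $\Pr(\psi-sZ_\theta\ge t)\le e^{-t}$ for all $t\ge0$. Integrating this tail gives

$$
\ln\mathbb E_\sigma e^{sZ_{2\theta}}\le1+s\int\Psi(q(z))\,dz. \tag{4}
$$

**Step 3: symmetrization.** Let $S'$ be an independent copy of $S$, and define

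$$
\begin{aligned}
W(S)&=m\sup_g\big[(1-2\theta)P\ell_g^--(1+2\theta)P_m\ell_g^+\big],\\
W(S,S')&=\sup_g\sum_i\big[(1-2\theta)\ell_g^-(x_i',y_i')-(1+2\theta)\ell_g^+(x_i,y_i)\big].
\end{aligned}
$$

Then $W(S)\le\mathbb E_{S'}W(S,S')$. Let $W^\sigma$ be $W(S,S')$ after exchanging the $i$th points of the two samples whenever $\sigma_i=-1$. It has the same law as $W(S,S')$.

Condition on $S,S'$, and fix any trimmings $q,q'$ of them before drawing $\sigma$. Each $u_i(g)$ and $u_i'(g)$ lies between $\ell_g^-$ and $\ell_g^+$ at its own point. For either value of $\sigma_i$, the $i$th summand of $W^\sigma$ is therefore at most

$$(\sigma_i-2\theta)u_i'(g)+(-\sigma_i-2\theta)u_i(g).$$

Hence $W^\sigma\le Z'_{2\theta}(\sigma)+Z_{2\theta}(-\sigma)$. Apply Cauchy–Schwarz and (4), and then take the infimum over $q,q'$:

$$
\mathbb E_\sigma e^{sW^\sigma/2}\le\exp\big(1+\tfrac s2F(S)+\tfrac s2F(S')\big).
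$$

By Jensen's inequality, independence and (3), $\ln\mathbb Ee^{sW(S)/2}\le1+2s\,\mathbb EF$.

**Step 4: tails.** By Markov's inequality, the last display's consequence and (3) show that each of the following fails with probability at most $\delta/2$:

$$
W(S)\le4\,\mathbb EF+\frac2s\ln\frac{2e}\delta,\qquad\mathbb EF\le2F(S)+2b\ln\frac2\delta .
$$

Together they give $W(S)\le8F(S)+(16b/\theta)\ln(2e/\delta)$. Divide by $m(1-2\theta)\ge2m/3$, and use $(1+2\theta)/(1-2\theta)\le1+\eta$. ∎

### B.2 A single layer

Fix a positive $\Gamma\ge\Gamma_S$ and a set $T\subseteq[m]$ of size $n\ge1$. Put

$$\tau=\Gamma^2/B^2,\qquad L=1+\ln\max\{1,n/\tau\},\qquad\gamma_j=2B\,2^{-j}.$$

Let $\mathcal V\subseteq[0,2B]^T$ be the set of residual vectors $(|h(x_i)-y_i|)_{i\in T}$ with $h\in\mathcal G_{\rm local}$.

**Lemma B.2.** *For every $j\ge0$, there is a map $r\mapsto r^{(j)}$ on $\mathcal V$ that takes at most $\exp(2\tau4^jL^2)$ values and satisfies $0\le r^{(j)}\le r\le r^{(j)}+2\gamma_j$ coordinatewise.*

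*Proof.* Take $r^{(0)}=0$. For $j\ge1$, write $\gamma=\gamma_j$ and let $\Omega=T\times\{0,\gamma,\dots,2B-\gamma\}$. Each $r$ defines a partial labeling of $\Omega$. The point $(i,a)$ has label $0$ if $r_i\le a$, label $1$ if $r_i\ge a+\gamma$, and no label otherwise. A subset of $\Omega$ is *shattered* if all binary labelings of it occur.

A shattered set cannot contain two points with the same index $i$. If it has $l$ points, with index set $T'$, then shattering and contraction give

$$
\frac{l\gamma}2\le\mathbb E\sup_{r\in\mathcal V}\sum_{i\in T'}\sigma_ir_i\le\Gamma\sqrt l .
$$

Thus $l\le d:=\tau4^j$. Since $|\Omega|/d\le n/\tau$, every real $t\ge d$ satisfies

$$
\sum_{0\le i\le t}\binom{|\Omega|}i\le\big(e\max\{1,|\Omega|/t\}\big)^t\le e^{tL}. \tag{5}
$$

We now follow the halving argument of Alon et al. (2021). For a family $\mathcal P$ of partial labelings, let $\operatorname{sh}(\mathcal P)$ count its shattered sets. Let $\mathcal P_0,\mathcal P_1$ be the subfamilies giving a point $\omega$ the labels $0,1$. A set shattered by either subfamily omits $\omega$. If both shatter it, then $\mathcal P$ also shatters its union with $\{\omega\}$. Therefore

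$$\operatorname{sh}(\mathcal P_0)+\operatorname{sh}(\mathcal P_1)\le\operatorname{sh}(\mathcal P).$$

Given $r$, start from the full family and scan $\Omega$ in a fixed order. At each point, predict the label whose subfamily has the larger count, breaking ties by $0$. If $r$ has the opposite label, record a mistake and restrict the family to that label. Otherwise leave the family unchanged.

Each mistake at least halves the count. The count starts at most $e^{dL}$ by (5), and it stays positive because the labeling of $r$ remains in the family. So there are at most $2dL$ mistakes. The set of mistakes determines the whole run. Flipping the predictions at the mistakes gives a total labeling that extends the labeling of $r$. By (5), at most $e^{2dL^2}$ total labelings arise.

Let $r_i^{(j)}$ be the largest $a$ for which $(i,a)$ has total label $1$, or $0$ if there is none. A total label $1$ implies $r_i>a$, and a total label $0$ implies $r_i<a+\gamma$. Together with $r_i\le2B$, these give the claimed inequalities. ∎

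**Lemma B.3.** $\Psi(\mathbf 1_T)\le\min\{4B^2n,\ 4B\Gamma\sqrt n,\ 1536\,\Gamma^2L^4/\theta\}$.

*Proof.* By convexity, $\Psi(\mathbf 1_T)=\max_{T'\subseteq T}\Phi(\mathbf 1_{T'})$. The three bounds increase with $n$, so it suffices to prove them for $\Phi(\mathbf 1_T)$. The first is immediate. For the second, drop the offset and use contraction.

For the third, let $J\ge0$ be the least integer with $4^J\ge n/\tau$. Then $J+1\le2L$. Put $\theta'=\theta/(J+1)$. With squares taken coordinatewise, write

$$
r^2=\sum_{j=1}^J\Delta_j+\big(r^2-(r^{(J)})^2\big),\qquad\Delta_j=(r^{(j)})^2-(r^{(j-1)})^2 .
$$

By Lemma B.2, $|\Delta_j|\le8\gamma_jr$ coordinatewise, and $\Delta_j$ takes at most $\exp(3\tau4^jL^2)$ values.

For $c>0$ and any vector $v$, we have $\mathbb E\exp(2c\langle\sigma,v\rangle-2c^2\|v\|_2^2)\le1$. The expected maximum of $\langle\sigma,v\rangle-c\|v\|_2^2$ over $N$ vectors is therefore at most $\ln N/(2c)$. Taking $c=\theta'/(64\gamma_j^2)$ gives

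$$
\mathbb E\sup_r\big[\langle\sigma,\Delta_j\rangle-\theta'\|r\|_2^2\big]\le\frac{32\gamma_j^2\cdot3\tau4^jL^2}{\theta'}=\frac{384\,\Gamma^2L^2}{\theta'} .
$$

For the last part of the decomposition,

$$
\big\langle\sigma,r^2-(r^{(J)})^2\big\rangle-\theta'\|r\|_2^2\le4\gamma_J\|r\|_1-\theta'\|r\|_2^2\le\frac{4n\gamma_J^2}{\theta'}\le\frac{16\,\Gamma^2}{\theta'} .
$$

Adding these $J+1$ estimates gives $\Phi(\mathbf 1_T)\le384(J+1)^2\Gamma^2L^2/\theta\le1536\,\Gamma^2L^4/\theta$. ∎

### B.3 Proof of Lemma 4.1

By Lemma B.1, it suffices to bound $F(S)$ in two ways.

**The bound in terms of $\kappa_S$.** Let $k=k_S$ and use $\Gamma=B\sqrt k$. Fix a trimming $q$, and let $n(z,t)=\#\{i:q_i(z)>t\}$ for $t>0$. On the set where $n\ge1$, define

$$
d\pi=\min\{n,k\}\,dt\,dz,\qquad U=\max\{1,n/k\}.
$$

The total mass of $\pi$ is $\kappa(q):=\int\operatorname{top}_k(q(z))\,dz$. Also, $\int U\,d\pi=\iint n\,dt\,dz=m$. The function $(3+\ln u)^4$ is concave on $[1,\infty)$. Hence (2), Lemma B.3 and Jensen's inequality give

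$$
F(S)\le\frac{CB^2}\theta\int(3+\ln U)^4\,d\pi\le\frac{CB^2}\theta\,\kappa(q)\Big(3+\ln\frac m{\kappa(q)}\Big)^4 .
$$

Letting $\kappa(q)\to\kappa_S(k,\lambda)$ yields $F(S)/m\le CB^2\mathcal C_S(\lambda)/\eta$.

**The bound in terms of $\rho_S$.** Take any $\Gamma>\Gamma_S$, and let $\varphi(u)=\min\{1,u^{-1/2},\theta^{-1}u^{-3/4}\}$. This function is nonincreasing. Splitting the integral at $1$ and $\theta^{-4}$ gives

$$
\int_0^\infty\varphi(u)^2du=3+4\ln(1/\theta).
$$

Since $(1+\ln u)^4\le Cu^{1/4}$ for $u\ge1$, Lemma B.3 implies, for $|T|=n$,

$$
\Psi(\mathbf 1_T)\le CB^2n\,\varphi(n/\tau)\le CB^2\int_0^n\varphi(v/\tau)\,dv .
$$

Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted entries of $w$. By (2) and Cauchy–Schwarz,

$$
\Psi(w)\le CB^2\int_0^mw_{(\lceil v\rceil)}\,\varphi(v/\tau)\,dv\le CB\Gamma\|w\|_2\sqrt{\ln(e/\eta)} .
$$

Take $w=(p_{x_i}(z))_i$ and integrate over $z$, using $\int\|w\|_2\,dz=\sqrt m\,\rho_S$. Letting $\Gamma\downarrow\Gamma_S$ gives $F(S)/m\le CB\rho_S\hat{\mathcal R}^*_S\sqrt{\ln(e/\eta)}$. ∎

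### B.4 Proofs of Theorems 1 and 4

For any $q\in\mathcal Q_\lambda(x)$, the triangle inequality in $L^2(q)$ gives

$$
\Big|\,|f(x)-y|-\big(\mathbb E_{z\sim q}(g_z(x)-y)^2\big)^{1/2}\Big|\le\sqrt{\lambda\,\mathsf{MNF}(x)} .
$$

Take the infimum or supremum over $q$, and apply the triangle inequality in $L^2(P)$ or $L^2(P_m)$:

$$
\sqrt{\mathsf{MSE}}\le\sqrt{P\ell_g^-}+\sqrt{\lambda\,\mathsf{MNF}},\qquad
\sqrt{P_m\ell_g^+}\le\sqrt{\widehat{\mathsf{MSE}}}+\sqrt{\lambda\,\widehat{\mathsf{MNF}}}. \tag{6}
$$

Theorem 1(b) follows from (6) with $\lambda=1$, the inequality $(u+v)^2\le2u^2+2v^2$, and Lemma 4.1.

For part (a), apply Lemma 4.1 to each $\eta=2^{-j}$ with $0\le j\le\lceil\log_2m\rceil$, and take a union bound. This adds at most $\ln(2+\log_2m)$ to $\ln(e/\delta)$. The addition can be absorbed, because $\kappa\in[1,m]$ implies $m\,\mathcal C_S(\lambda)\ge\kappa\ln(em/\kappa)\ge\ln(em)$. So with probability at least $1-\delta$, all $g$ and all these $\eta$ satisfy

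$$
P\ell_g^-\le(1+\eta)a+\frac{\mathcal E}\eta,\qquad a=P_m\ell_g^+,\quad\mathcal E=CB^2\Big(\mathcal C_S(\lambda)+\frac{\ln(e/\delta)}m\Big).
$$

We may assume $C\ge4$, so that $\mathcal E\ge a/m$. If $a\le\mathcal E$, choose $\eta=1$ to get $P\ell_g^-\le a+2\mathcal E$. Otherwise, choose the largest grid value $\eta\le\sqrt{\mathcal E/a}$ to get $P\ell_g^-\le a+3\sqrt{a\mathcal E}$. In both cases,

$$
\sqrt{P\ell_g^-}\le\sqrt{P_m\ell_g^+}+\tfrac32\sqrt{\mathcal E}. \tag{7}
$$

Combining (6) and (7) proves Theorem 1(a). Theorem 4 is (7) with $\lambda=1$ and labels $y=f(x)$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Let $\mu$ be the distribution of $x$. We first use duality to turn a large disjointedness number into a fractional packing of neighborhoods.

**Lemma C.1.** *For $1\le k\le n$, there are a measurable $\alpha:\mathcal X\to[0,1]$ and jointly measurable sets $V_x$ such that*

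$$
\mathbb E_\mu\alpha\ge\frac{\bar\kappa_n(k,\lambda)}n,\qquad
N_x(V_x^c)\le\frac1\lambda,\qquad
\mathbb E_{x\sim\mu}\big[\alpha(x)\mathbf 1\{z\in V_x\}\big]\le\frac kn\ \text{ for a.e. }z .
$$

*Proof.* Let $\mathcal Q\subset L^1(\mu\otimes dz)$ consist of the kernels with $q(x,\cdot)\in\mathcal Q_\lambda(x)$ for almost every $x$. Let $\mathcal B\subset L^\infty(\mu\otimes dz)$ consist of the functions $0\le\beta\le1$ with $\mathbb E_{x\sim\mu}\beta(x,z)\le k/n$ for almost every $z$.

Both sets are convex, and $\mathcal B$ is weak\* compact. Sion's (1958) theorem allows the exchange of infimum and maximum for a separately continuous bilinear form on two convex sets, one of which is compact. Thus

$$
\max_{\beta\in\mathcal B}\inf_{q\in\mathcal Q}\langle q,\beta\rangle=\inf_{q\in\mathcal Q}\max_{\beta\in\mathcal B}\langle q,\beta\rangle .
$$

Given $q\in\mathcal Q$, draw $x_1,\dots,x_n$ independently from $\mu$. Let $T_z$ index the $k$ largest values $q(x_i,z)$, with ties broken by index. Set

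$$
\beta_q(x,z)=\frac1n\sum_i\Pr(i\in T_z\mid x_i=x).
$$

Then $\beta_q\in\mathcal B$, and

$$n\langle q,\beta_q\rangle=\mathbb E\int\operatorname{top}_k\big((q(x_i,z))_i\big)dz\ge\bar\kappa_n(k,\lambda).$$

So a single $\beta\in\mathcal B$ has $\langle q,\beta\rangle\ge\bar\kappa_n(k,\lambda)/n$ for all $q\in\mathcal Q$. Choose a $[0,1]$-valued version of it, and define

$$
\alpha(x)=\min\big\{a\in[0,1]:N_x(\beta(x,\cdot)\le a)\ge1/\lambda\big\},\qquad V_x=\{z:\beta(x,z)\ge\alpha(x)\}.
$$

The second claim holds by the definition of $\alpha$. The third holds because $\alpha(x)\mathbf 1\{z\in V_x\}\le\beta(x,z)$. For the first, condition $N_x$ on $\{\beta(x,\cdot)\le\alpha(x)\}$. This gives a kernel $q\in\mathcal Q$ with $\langle q,\beta\rangle\le\mathbb E_\mu\alpha$. ∎

Both parts of the theorem use the same construction. For a constant $c\in(0,1]$, let $y=B$ with probability $c\,\alpha(x)$, and let $y=0$ otherwise. Set $f(x_i)=y_i$, and set $f=0$ off the sample. Since $\mu$ is atomless, almost surely the $x_i$ are distinct and

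$$
\widehat{\mathsf{MSE}}=0,\qquad\mathsf{MSE}=cB^2\,\mathbb E_\mu\alpha .
$$

Let $I_z=\{i:y_i=B,\ z\in V_{x_i}\}$. For almost every $z$, the events $\{i\in I_z\}$ are independent, and each has probability at most $ck/n$.

**Part (a).** Apply Lemma C.1 with $n=m$, and take $c=e^{-1}(\zeta/\lambda)^{1/k}$. This gives the stated lower bound on $\mathsf{MSE}$. Every $h\in\mathcal G_{\rm local}$ has $\sum_{i\in T}\sigma_ih(x_i)\le B\min\{k,|T|\}\le B\sqrt{k|T|}$, so $k_S\le k$.

Let $g_z=B\mathbf 1_{\{x_i:i\in I_z\}}$ if $|I_z|\le k$, and let $g_z=0$ otherwise. Both $f$ and $g_z$ vanish off the sample, so $\mathsf{MNF}=0$. They also agree at sample points with label $0$.

At a point with $y_i=B$, they disagree only if $z\notin V_{x_i}$ or at least $k$ other indices lie in $I_z$. Conditionally on $(x_i,y_i)$, with $z\sim N_{x_i}$, this has probability at most

$$
\frac1\lambda+\binom{m-1}k\Big(\frac{ck}m\Big)^k\le\frac1\lambda+(ec)^k=\frac{1+\zeta}\lambda .
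$$

Therefore $\mathbb E\,\widehat{\mathsf{MNF}}\le(1+\zeta)\,\mathsf{MSE}/\lambda$.

**Part (b).** Apply Lemma C.1 with $k=1$, and take $c=1$. Then $\mathsf{MSE}\ge B^2\bar\kappa_n(1,\lambda)/n$. Let $g_z$ be the constant $B$ if $I_z\ne\emptyset$, and the constant $0$ otherwise.

Since $\Pr(I_z\ne\emptyset)\le m/n$, we have $\mathbb E\,\mathsf{MNF}\le B^2m/n$. A sample point with label $B$ has $\mathsf{MNF}(x_i)\le B^2/\lambda$. For a sample point with label $0$, the set $I_z$ is determined by the other points, so $\mathsf{MNF}(x_i)$ has conditional expectation at most $B^2m/n$. By the assumption on $n$,

$$
\mathbb E\big[\mathsf{MNF}+\widehat{\mathsf{MNF}}\big]\le\frac{\mathsf{MSE}}\lambda+\frac{2B^2m}n\le\frac{1+\zeta}\lambda\,\mathsf{MSE}. \qquad∎
$$

### C.2 Proof of Theorem 3

**The instance.** Write $W=2^{J+1}-2$ and $m=M2^JW$. Let $\mathcal X=[0,1)\times\{1,\dots,J\}$. A point has *type* $j$ with probability $2^j/W$, its first coordinate is uniform, and its label is $1$.

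Divide type $j$ into $K_j=M2^{J-j}$ equal intervals, called cells. Each has probability $4^j/m$. Identify source points with one copy of $[0,1)$, and let $N_x$ be uniform on the interval of the cell containing $x$.

Let $\mathcal G_{\rm local}$ consist of the functions that, within each type $j$, equal $2^{-j}$ on at most $32\cdot4^j$ points and vanish elsewhere. Such a function exceeds $t$ on at most $43/t^2$ points. Its sum over $n$ distinct points is therefore at most

$$\int_0^\infty\min\{n,43/t^2\}\,dt=2\sqrt{43n}.$$

Hence $\Gamma_S\le14$ almost surely.

**A likely event.** Let $j_i$ be the type of $x_i$, and put $\bar e=\frac1m\sum_i2^{-j_i}$. Then $\mathbb E\bar e=J/W$ and $\operatorname{Var}\bar e\le1/(mW)$. By Chebyshev's inequality, $J/(2W)\le\bar e\le2J/W$ with probability at least $7/8$.

Call a cell of type $j$ *light* if it holds at most $32\cdot4^j$ sample points. Set $a_i=2^{-j_i}$ if the cell of $x_i$ is light, and $a_i=0$ otherwise. Let $\bar a$ be the average of the $a_i$. Given $x_i$, its cell fails to be light with probability at most $1/32$, by Markov's inequality. Thus $\mathbb E(\bar e-\bar a)\le J/(32W)$, and $\bar e-\bar a\le J/(4W)$ with probability at least $7/8$.

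With probability at least $3/4$, we therefore have $\bar a\ge J/(4W)$ and $\bar e\le2J/W$. Cauchy–Schwarz on $[0,1)$ gives $\rho_S^2\le\frac1m\sum_iK_{j_i}=m\bar e/W$. On this event,

$$
\rho_S\hat{\mathcal R}^*_S+\frac1{\sqrt m}\le\frac{14\sqrt{2J}+\sqrt2}W\le\frac{21\sqrt J}W. \tag{8}
$$

**The model and explainer.** Set $g_z(x_i)=a_i$ when $z$ lies in the interval of $x_i$, and let $g_z$ vanish everywhere else. Each $z$ lies in exactly one interval of each type, so $g_z\in\mathcal G_{\rm local}$. Set $f(x_i)=(1+a_i)/2$, and set $f=-1$ off the sample. Then

$$
\mathsf{MSE}=4,\qquad\mathsf{MNF}=1,\qquad
\widehat{\mathsf{MSE}}=\widehat{\mathsf{MNF}}=\frac1{4m}\sum_i(1-a_i)^2\le\frac{1-\bar a}4 .
$$

For $\eta\le2^{-J}\le2/W$ and $J\ge16$, it follows that

$$
\mathsf{MSE}-2\,\mathsf{MNF}-(1+\eta)\big(4\,\widehat{\mathsf{MSE}}+4\,\widehat{\mathsf{MNF}}\big)\ge2\bar a-2\eta\ge\frac{J/2-4}W\ge\frac J{4W}.
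$$

By (8), the right side is at least $\frac{\sqrt J}{100}\big(\rho_S\hat{\mathcal R}^*_S+m^{-1/2}\big)$. ∎
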